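# Relaxed factored couplings in multi-marginal optimal transport select piecewise isometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gromov–Wasserstein (GW) distance can be written as a multi-marginal optimal transport problem whose coupling must factorize. Tran et al. (2021) replaced this constraint by a Kullback–Leibler penalty of weight $\varepsilon$, and left the continuous setting open. We show that their relaxation contains a second metric, quite different from GW. As $\varepsilon\to0$, its value divided by $\varepsilon$ converges to the least entropy needed to cut one measure into pieces and move each piece rigidly onto the other. Its minimizers select optimal dissections, and so recover the parts and the motion of an asymmetric articulated shape from distances alone. This holds for measures on $\mathbb R^d$ that charge no quadric, and for densities on all complete simply connected analytic Riemannian manifolds. The proof rests on a rigidity theorem for couplings that preserve only a positive fraction of the distances. We also determine the order of the value for every pair of compact analytic manifolds, and its exact leading term for Euclidean densities of different dimensions.

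## 1 Introduction

Optimal transport (OT) compares distributions on unrelated spaces through the GW distance [Mémoli, 2011]. One draws two matched pairs independently from a coupling and measures how much the two resulting distances differ. Drawing the pairs from two different couplings gives CO-Optimal transport (COOT) [Redko et al., 2020]. Tran et al. [2021] viewed COOT as a multi-marginal OT (MMOT) problem with an independence constraint. Their relaxation, MMOT-DC, allows the pairs to be dependent and charges $\varepsilon$ times their mutual information. They analysed it for finite measures and proposed the continuous setting as a way to understand the link between GW and COOT.

What is known about this link concerns independent pairs. The two problems agree under negative definiteness [Séjourné et al., 2021], and COOT vanishes only between isomorphic metric measure spaces (see Hur et al. [2026] for stronger statements). Small penalties, for their part, are well understood when the reference measure is fixed. For densities and nondegenerate costs, entropic OT and MMOT have a bias of order $\varepsilon\log(1/\varepsilon)$ [Carlier et al., 2023; Nenna and Pegon, 2024], and this is also the known upper bound for entropic GW [Zhang et al., 2024]. In MMOT-DC the reference measure is itself optimized and may be singular, so these results do not describe it.

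**Contributions.** We identify what MMOT-DC computes at small penalty. Our main result (Theorem 3.3) is the formula

$$\lim_{\varepsilon\to0}\frac{\text{MMOT-DC}_\varepsilon(\mu,\nu)}{\varepsilon}=\inf\big\{H(g):\ g\text{ a discrete random isometry},\ X\sim\mu,\ g(X)\sim\nu\big\},$$

where $H$ is Shannon's entropy and $g$ may depend on $X$. We also describe the limits of minimizers, including those computed from samples. No isometry, partition or number of parts appears in the definition of MMOT-DC. They are forced by a rigidity theorem (Theorem 3.2), which assumes neither regularity of the couplings nor negative definiteness.

We then show that between compact analytic manifolds the value is $0$, of order $\varepsilon$, or of order $\varepsilon\log(1/\varepsilon)$, according as they are isometric, only locally isometric, or neither (Theorem 4.1). For Euclidean densities of different dimensions we find the exact constant (Theorem 4.2). All proofs are in the Appendix.

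## 2 Preliminary knowledge

**Notations.** Throughout, $\mathcal X$ and $\mathcal Y$ are complete connected Riemannian manifolds of positive dimension, without boundary. They carry compactly supported probability measures $\mu$ and $\nu$, whose set of couplings is $U(\mu,\nu)$. Points of $Z=\mathcal X\times\mathcal Y$ are written $z=(x,y)$ and $z'=(x',y')$. Isometries are bijective, and $\Gamma_g\subset Z$ is the graph of $g$. We write $H(p)=\sum_kp_k\log(1/p_k)$, which is the opposite of the sign convention of Tran et al. The positive constants $c,K$ may change from line to line.

**Relaxed factored MMOT.** Fix $q\in\{1,2\}$ and put

$$\Phi(z,z')=d_{\mathcal X}(x,x')^q-d_{\mathcal Y}(y,y')^q,\qquad C=\Phi^2.$$

COOT is the infimum of $\langle C,\alpha\otimes\beta\rangle$ over $\alpha,\beta\in U(\mu,\nu)$, and GW adds the constraint $\alpha=\beta$. A *plan* is a probability measure $P$ on $Z\times Z$ whose two marginals $P_1,P_2$ lie in $U(\mu,\nu)$. Its mutual information is $I(P)=\mathrm{KL}(P\,|\,P_1\otimes P_2)$. The MMOT-DC problem is

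$$D_\varepsilon(\mu,\nu)=\min_{P\text{ plan}}\ \langle C,P\rangle+\varepsilon I(P).$$

The minimum is attained because $I$ is weakly lower semicontinuous. Pinsker's inequality gives $\mathrm{COOT}-K/\varepsilon\le D_\varepsilon\le\mathrm{COOT}$, which settles the limit $\varepsilon\to\infty$.

**Mutual information.** Passing $z$ and $z'$ through separate Markov kernels does not increase $I$. For a countable mixture $P=\sum_kp_kP^k$, the chain rule gives

$$I(P)\le H(p)+\sum_kp_kI(P^k),\qquad \sum_kp_kI(P^k)\le H(p)+I(P).\tag{1}$$

The first inequality is an equality if $k$ is almost surely a function of $z$ and also of $z'$. For every Borel set $S$, data processing gives

$$I(P)\ge P(S)\log\frac1{(P_1\otimes P_2)(S)}-\log2.\tag{2}$$

Finally, as in the block approximation of Carlier et al. [2017], cut the support of $\mu\otimes\nu$ into $\varepsilon^{-O(1)}$ sets of diameter at most $\sqrt\varepsilon$. Pick one according to its mass, and draw $z,z'$ independently from $\mu\otimes\nu$ conditioned on it. By (1),

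$$D_\varepsilon(\mu,\nu)\le K\varepsilon\log(1/\varepsilon)\qquad(\varepsilon\le1/2),\tag{3}$$

where $K$ depends only on compact sets containing the supports.

## 3 Factored couplings and dissections

We first explain why the limit $\varepsilon\to0$ must be rescaled. We then define the limiting metric and state the main results.

### 3.1 Motivation

Tran et al. prove that MMOT-DC tends to MMOT as $\varepsilon\to0$, and observe that the limiting plans have least mutual information among MMOT solutions. For the cost $C$, however, MMOT is always zero: take $z=z'$. Any geometric content lies in the next order. The diagonal plan has infinite information when $\mu$ has no atoms, so the question is how two distances can agree exactly when the pairs share only finite information.

**Articulated shapes.** Suppose that $\nu$ is obtained from $\mu$ by moving several parts rigidly. Choose a part at random, draw two points independently in it, and move them with the part. Their distance is preserved, and they share only the name of the part. The plan is a mixture of products, like the factored couplings of Forrow et al. [2019]. We will see that nothing does better.

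### 3.2 Dissection entropy

**Definition 3.1 (Dissection).** A *dissection* of $(\mu,\nu)$ is a finite or countable family of weights $p_k>0$, probability measures $\mu_k$ and isometries $g_k:\mathcal X\to\mathcal Y$ such that

$$\mu=\sum_kp_k\mu_k,\qquad\nu=\sum_kp_k\,(g_k)_\#\mu_k.$$

The *dissection entropy* $\mathrm{DE}(\mu,\nu)\in[0,\infty]$ is the infimum of $H(p)$ over all dissections.

For translations of a discrete abelian group, this is the transport metric of Tao [2010]. The pieces $\mu_k$ may overlap, just as a Kantorovich plan may split mass. The last item below shows that overlap gains nothing between sets of equal volume.

**Proposition 3.1 (Preliminary properties).**

1. $\mathrm{DE}$ is a metric, with values in $[0,\infty]$, on compactly supported probability measures modulo isometry.
2. It is finite between bounded compactly supported densities on $\mathbb R^d$.
3. Let $\mu,\nu$ be uniform on bounded Borel sets $A,B\subset\mathbb R^d$ of the same positive volume. Then $\mathrm{DE}(\mu,\nu)$ is the infimum of $\sum_k\mu(A_k)\log(1/\mu(A_k))$ over countable Borel partitions $(A_k)$ of $A$ and isometries $g_k$ such that $(g_kA_k)$ partitions $B$. Both partitions are understood up to null sets.

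### 3.3 Theoretical properties

We work in one of two settings. A *quadric* is the zero set of a nonzero polynomial of degree at most two.

* **(E)** $\mathcal X=\mathcal Y=\mathbb R^d$, and $\mu$ gives zero mass to every quadric.
* **(R)** $\mathcal X$ and $\mathcal Y$ are real-analytic and simply connected, and $\mu,\nu$ are absolutely continuous.

Setting (E) allows singular measures, such as area on a generic curved surface. Setting (R) includes spheres of dimension at least two, hyperbolic spaces and all other simply connected symmetric spaces.

Informally, our first theorem says that two distances almost never agree by accident.

**Theorem 3.2 (Rigidity).** Let $\alpha,\beta$ be probability measures on $Z$ whose pairs of marginals both satisfy (E), or both satisfy (R). There is a countable, possibly empty, set $G$ of isometries such that

$$\{\Phi=0\}=\bigcup_{g\in G}\Gamma_g\times\Gamma_g\qquad\text{up to an }\alpha\otimes\beta\text{-null set}.$$

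If simple connectedness is dropped from (R), then $(\alpha\otimes\beta)(\Phi=0)>0$ still implies that $\mathcal X$ and $\mathcal Y$ have isometric universal covers.

The closest earlier results that we know concern finite sets. Elekes and Sharir [2011] and Guth and Katz [2015] count equal distances in the plane through rigid motions. Quadrics are the classical obstruction to the rigidity of bipartite frameworks [Bolker and Roth, 1980].

We now state the main result. It lets the marginals vary, so that it applies to the discrete problem on samples, provided that the penalty decreases slowly enough. Here $W_2$ is the quadratic Wasserstein distance.

**Theorem 3.3 (Small-penalty limit).** Assume (E) or (R). Let $\varepsilon_n\to0$, and let $\mu_n,\nu_n$ be probability measures supported in fixed compact sets, with $W_2^2(\mu_n,\mu)+W_2^2(\nu_n,\nu)=o(\varepsilon_n)$.

1. We have $D_{\varepsilon_n}(\mu_n,\nu_n)/\varepsilon_n\to\mathrm{DE}(\mu,\nu)$.
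2. If $\mathrm{DE}(\mu,\nu)<\infty$, then every weak cluster point of minimizers has the form
$$P=\sum_kp_k\,\big[(\mathrm{id},g_k)_\#\mu_k\big]\otimes\big[(\mathrm{id},g_k)_\#\mu'_k\big],$$
where $(p_k,\mu_k,g_k)$ and $(p_k,\mu'_k,g_k)$ are dissections of least entropy.

When no portion of the shape is congruent to another, the limit is unique.

**Corollary 3.4 (Recovery of an articulated motion).** Assume (E), and that $g_\#\mu$ and $\mu$ are mutually singular for every isometry $g\ne\mathrm{id}$. Let $\nu$ be obtained from a dissection $(p_k,\mu_k,g_k)$ with distinct $g_k$ and $H(p)<\infty$. Then the minimizers in Theorem 3.3 converge. Their $(x,y)$-marginal tends to the true motion $\sum_kp_k(\mathrm{id},g_k)_\#\mu_k$, and their $(x,x')$-marginal tends to the true segmentation $\sum_kp_k\,\mu_k\otimes\mu_k$.

**GW distance revisited.** On $\mathbb R^d$, where COOT equals GW, the relaxation therefore connects two metrics on shapes: GW as $\varepsilon\to\infty$, and $\mathrm{DE}$ as $\varepsilon\to0$. Moreover, Theorem 3.3 and its proof remain valid under the extra constraint $P_1=P_2$. Thus the relaxations of GW and COOT have the same rescaled limit, with no assumption of negative definiteness.

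## 4 Convergence rates

When no dissection exists, Theorem 3.3 says only that $D_\varepsilon/\varepsilon\to\infty$. For compact analytic manifolds, the growth is then as fast as (3) allows.

**Theorem 4.1 (Trichotomy).** Let $\mathcal X,\mathcal Y$ be compact and real-analytic, and let $\mu,\nu$ be their normalized volumes.

1. If $\mathcal X$ and $\mathcal Y$ are isometric, then $D_\varepsilon=0$.
2. If they are not, but their universal covers are, then $D_\varepsilon/\varepsilon$ has a limit in $(0,\infty)$ as $\varepsilon\to0$.
3. Otherwise there are $c,K>0$ such that
$$(\alpha\otimes\beta)(|\Phi|\le\delta)\le K\delta^c\qquad\text{for all }\alpha,\beta\in U(\mu,\nu),\ \delta>0,\tag{4}$$
and $c\,\varepsilon\log(1/\varepsilon)\le D_\varepsilon\le K\varepsilon\log(1/\varepsilon)$ for small $\varepsilon$.

Between Euclidean spaces we can compute the constant. It does not depend on the densities, and it saturates once the dimensions differ by two.

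**Theorem 4.2 (Different dimensions).** Let $\mu,\nu$ be absolutely continuous on $\mathbb R^d$ and $\mathbb R^{d'}$, with $d>d'\ge1$. Then

$$\lim_{\varepsilon\to0}\frac{D_\varepsilon(\mu,\nu)}{\varepsilon\log(1/\varepsilon)}=\frac{\min(d-d',2)}4.$$

## 5 Examples

**Cubes.** For the uniform measures on $[0,1]^d$ and $[0,N]^d$, with $N$ an integer, every piece of a dissection has mass at most $N^{-d}$. Tiling attains this bound, so $D_\varepsilon/\varepsilon\to d\log N$. The second experiment of Tran et al. samples from $[0,1]^3$ and $[0,1]^2$. For these populations, $D_\varepsilon\sim\frac14\varepsilon\log(1/\varepsilon)$.

**Disc and square.** For a disc and a square of equal area, the limit of $D_\varepsilon/\varepsilon$ is the infimum of the entropies of measurable circle squarings with countably many pieces. Grabowski et al. [2017] showed that finite ones exist.

**A motion that GW misses.** Corollary 3.4 applies to any density on an irreducible algebraic surface in $\mathbb R^3$ of degree at least three with no symmetry. Take three small patches of equal mass near the vertices of a scalene triangle, and exchange two of them by translations. As the patches shrink, matching them by position has vanishing GW cost, whereas the true motion does not. So GW rejects the true motion, while MMOT-DC recovers it as $\varepsilon\to0$.

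**Confocal ellipses.** Quadrics cannot be replaced by hyperplanes in (E). Let $A=\mathrm{diag}(2,1)$ and $A'=\mathrm{diag}(\sqrt7,2)$. Since $A'^2-A^2$ is scalar, Ivory's identity $|Au-A'u'|=|A'u-Au'|$ holds for unit vectors $u,u'$. Let $\rho,\rho'$ be uniform on disjoint closed arcs of the unit circle in the open first quadrant. Put $\alpha=(A,A')_\#\rho$ and $\beta=(A',A)_\#\rho'$, and let $\mu,\nu$ be the marginals of $\frac12(\alpha+\beta)$.

The plan $\frac12(\alpha\otimes\beta+\beta\otimes\alpha)$ has zero cost, so $D_\varepsilon\le\varepsilon\log2$. However, an isometry that moves a positive length of the smaller ellipse into the support of $\nu$ must preserve that ellipse. None of its four symmetries makes the two arcs meet, so $\mathrm{DE}(\mu,\nu)=\infty$.

## 6 Discussion and conclusion

MMOT-DC was introduced to approximate COOT and GW. At small penalty it solves a different problem, piecewise rigid matching, and the segmentation appears in a marginal that carries no information for a factored plan.

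Our statements concern global minimizers. We do not prove that the DC algorithm finds them, and Theorem 3.3 gives no speed of convergence. Two further questions remain open: the best exponent in (4), even between a sphere and a flat torus, and the form of Theorem 4.1 for metrics that are only smooth.

## References

N. Alon, J. Pach, R. Pinchasi, R. Radoičić, M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A*, 2005.

S. Basu. Combinatorial complexity in o-minimal geometry. *Proc. London Math. Soc.*, 2010.

D. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. *Ann. Oper. Res.*, 1988.

E. Bolker, B. Roth. When is a bipartite graph a rigid framework? *Pacific J. Math.*, 1980.

G. Carlier, V. Duval, G. Peyré, B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.*, 2017.

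G. Carlier, P. Pegon, L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calc. Var. PDE*, 2023.

A. Chernikov, D. Galvin, S. Starchenko. Cutting lemma and Zarankiewicz's problem in distal structures. *Selecta Math.*, 2020.

L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.

S. Eckstein, M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.*, 2022.

G. Elekes, M. Sharir. Incidences in three dimensions and distinct distances in the plane. *Combin. Probab. Comput.*, 2011.

K. Falconer. On the Hausdorff dimensions of distance sets. *Mathematika*, 1985.

A. Forrow, J.-C. Hütter, M. Nitzan, P. Rigollet, G. Schiebinger, J. Weed. Statistical optimal transport via factored couplings. *AISTATS*, 2019.

Ł. Grabowski, A. Máthé, O. Pikhurko. Measurable circle squaring. *Ann. of Math.*, 2017.

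L. Guth, N. Katz. On the Erdős distinct distances problem in the plane. *Ann. of Math.*, 2015.

D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

Y. Hur, Y. Khoo, J. Wang. Distance profile distance hierarchy for Gromov–Wasserstein. arXiv:2612.37398, 2026.

S. Kobayashi, K. Nomizu. *Foundations of Differential Geometry*, vol. I. Interscience, 1963.

M. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 1992.

F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.

L. Nenna, P. Pegon. Convergence rate of entropy-regularized multi-marginal optimal transport costs. *Canad. J. Math.*, 2024.

I. Redko, T. Vayer, R. Flamary, N. Courty. CO-Optimal transport. *NeurIPS*, 2020.

T. Séjourné, F.-X. Vialard, G. Peyré. The unbalanced Gromov Wasserstein distance: conic formulation and relaxation. *NeurIPS*, 2021.

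T. Tao. Sumset and inverse sumset theory for Shannon entropy. *Combin. Probab. Comput.*, 2010.

Q. H. Tran, H. Janati, I. Redko, R. Flamary, N. Courty. Factored couplings in multi-marginal optimal transport via difference of convex programming. arXiv:2110.00629, 2021.

Z. Zhang, Z. Goldfeld, Y. Mroueh, B. Sriperumbudur. Gromov–Wasserstein distances: entropic regularization, duality and sample complexity. *Ann. Statist.*, 2024.

## A Appendix

**Proof of Theorem 3.2.** Let $\mathcal V$ be either the class of linear subspaces of a finite-dimensional vector space, or the class of connected embedded analytic submanifolds of an analytic manifold. Call a nonzero finite measure *pure on* $V\in\mathcal V$ if it is concentrated on $V$ and vanishes on every member of $\mathcal V$ of smaller dimension.

Every finite measure is a countable sum of pure ones. Indeed, for $k=0,1,\dots$ in turn, take a countable union of $k$-dimensional members with the largest possible remaining mass. Remove the restriction to this union and split it among these members. What remains vanishes on all members of dimension at most $k$, and nothing remains after the top dimension. It therefore suffices to show, for two pure pieces, that either $\{\Phi=0\}$ is null for their product or both lie on the same graph $\Gamma_g$.

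*Setting (E).* Put $\ell(z)=(1,x,y,|x|^2-|y|^2)\in\mathbb R^{2d+2}$, and consider the nondegenerate symmetric form

$$b\big((s,x,y,t),(s',x',y',t')\big)=st'+ts'-2\,x\cdot x'+2\,y\cdot y'.$$

Then $b(\ell(z),\ell(z'))=|x-x'|^2-|y-y'|^2$. Take pieces of $\ell_\#\alpha$ and $\ell_\#\beta$ that are pure on subspaces $V$ and $W$.

Suppose that $b$ does not vanish identically on $V\times W$. Then almost every $v\in V$ lies outside the proper subspace $V\cap W^\perp$. For such $v$, the proper subspace $W\cap v^\perp$ of $W$ is null. By Fubini's theorem, $\{b=0\}$ is null.

Otherwise $W\subset V^\perp$, so $\dim V+\dim W\le2d+2$. The $x$-marginals charge no hyperplane, so the coordinates $(s,x)$ map each of $V$ and $W$ onto $\mathbb R^{d+1}$. Hence both have dimension $d+1$, we have $W=V^\perp$, and on $V$ the coordinates $y,t$ are linear in $(s,x)$. Thus there are affine maps $g$ and $\lambda$ such that, almost everywhere for the first piece,

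$$y=g(x),\qquad |x|^2-|g(x)|^2=\lambda(x).$$

Since no quadric is charged, the second identity holds on all of $\mathbb R^d$. Its quadratic part shows that $g$ is an isometry. It follows that $\ell^{-1}(V)=\Gamma_g$ and that $\ell(\Gamma_g)$ spans $V$. So $V\subset V^\perp=W$, whence $W=V$ and both pieces lie on $\Gamma_g$.

*Setting (R).* Take pieces pure on submanifolds $V,W\subset Z$. By Sard's theorem and absolute continuity, the critical points of their projections to $\mathcal X$ and $\mathcal Y$ are null. We remove them, so that all four projections are submersions.

Consider the pairs $(z,z')$ with $x'\notin\{x\}\cup\mathrm{Cut}(x)$ and $y'\notin\{y\}\cup\mathrm{Cut}(y)$. They form an open set on which both distances are analytic. It has full measure, because cut loci have zero volume. Covering its intersection with $V\times W$ by countably many products, we may assume that $V,W$ are connected and that $V\times W$ lies in this set.

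The zero set of a nonzero analytic function on $V$ is null for a pure measure. Indeed, at each zero some partial derivative, of order zero or more, vanishes and has nonzero gradient. The zeros thus lie in countably many analytic hypersurfaces of $V$. The same holds on $W$. Suppose that $\Phi(\cdot,z'_0)\not\equiv0$ for some $z'_0\in W$. Then $\Phi(z,\cdot)\not\equiv0$ for almost every $z$, and $\{\Phi=0\}$ is null by Fubini's theorem.

It remains to treat the case $\Phi\equiv0$ on $V\times W$. Fix $z\in V$. For $z'\in W$, let $u$ and $v$ be the initial unit velocities of the minimizing geodesics from $x$ to $x'$ and from $y$ to $y'$. Differentiating the equality of distances along $V$ gives

$$\langle u,\xi\rangle=\langle v,\eta\rangle\qquad\text{for all }(\xi,\eta)\in T_zV.$$

The projections of $W$ are open, so $u$ and $v$ each range over an open subset of a unit sphere. Hence $\xi=0$ if and only if $\eta=0$. Both projections of $T_zV$ are onto, so $T_zV$ is the graph of an invertible linear map $L$, and $u=L^*v$. Then $|L^*v|=|v|$ on an open cone. So $L$ is orthogonal and $v=Lu$.

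As $z$ was arbitrary, $V$ is locally the graph of an isometry between open sets. An isometry between connected open subsets of complete simply connected analytic Riemannian manifolds extends uniquely to a global one [Kobayashi and Nomizu, 1963, Chapter VI, §6]. Applied to the universal covers, this proves the last claim of the theorem.

In setting (R), let $g$ be the extension of the local isometry near $z$. For $z'\in W$ and $r=d_{\mathcal X}(x,x')=d_{\mathcal Y}(y,y')$,

$$g(x')=g(\exp_x(ru))=\exp_y(rLu)=y'.$$

Thus $W\subset\Gamma_g$. By symmetry $V\subset\Gamma_{g'}$ for some isometry $g'$, and $g'=g$ because they agree near $x$. $\square$

**Proof of Theorem 3.3.** Let $P$ be a plan with zero cost and $I(P)<\infty$. Then $P\ll P_1\otimes P_2$. By Theorem 3.2, $P$ is concentrated on countably many sets $\Gamma_{g_k}\times\Gamma_{g_k}$ with distinct $g_k$.

Two distinct isometries agree only on a $\mu$-null set. In setting (E) this set lies in a hyperplane, and in setting (R) it is a countable union of submanifolds of positive codimension. So $k$ is almost surely a function of $z$, and also of $z'$. Write $P=\sum_kp_kP^k$ accordingly. The laws of $x$ under the $P^k$ form a dissection, and so do those of $x'$. The equality case of (1) gives

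$$I(P)=H(p)+\sum_kp_kI(P^k)\ge\mathrm{DE}(\mu,\nu).\tag{5}$$

Now take a subsequence along which $D_{\varepsilon_n}(\mu_n,\nu_n)/\varepsilon_n$ has a finite limit $L$ and minimizers converge weakly to some $P$. Then $P$ is a plan for $(\mu,\nu)$ with zero cost, and $I(P)\le L$ by lower semicontinuity. Hence $L\ge\mathrm{DE}(\mu,\nu)$.

Conversely, given a dissection, put $\alpha_k=(\mathrm{id},g_k)_\#\mu_k$. The plan $\sum_kp_k\,\alpha_k\otimes\alpha_k$ has zero cost and information at most $H(p)$. As in the shadow construction of Eckstein and Nutz [2022], pass its four coordinates independently through $W_2$-optimal kernels from $\mu$ to $\mu_n$ and from $\nu$ to $\nu_n$. The information does not increase. The new $|\Phi|$ is at most $K$ times the sum of the four displacements, so the cost is $o(\varepsilon_n)$. This proves the first claim. Note that these plans satisfy $P_1=P_2$.

If $\mathrm{DE}(\mu,\nu)<\infty$, every cluster point of minimizers therefore gives equality in (5). So $H(p)=\mathrm{DE}(\mu,\nu)$ and each $P^k$ is a product. $\square$

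**Proof of Corollary 3.4.** Take any dissection, and merge the pieces that have the same isometry. Let $\lambda\le\mu$ be the unnormalized piece moved by $h$. Then $h_\#\lambda\le h_\#\mu$ and $h_\#\lambda\le\sum_k(g_k)_\#(p_k\mu_k)$. The $k$-th summand is singular to $h_\#\mu$ unless $h=g_k$. Hence $h=g_k$ for some $k$, and $\lambda\le p_k\mu_k$. The masses sum to one, so all these inequalities are equalities. The dissection is thus unique, and Theorem 3.3 leaves only one cluster point. $\square$

**Greedy dissections.** Given densities $f,f'$ of equal mass and an isometry $g$, a *greedy step* removes $\lambda=\min(f,f'\circ g)$ from $f$ and $\lambda\circ g^{-1}$ from $f'$. The next lemma bounds the entropy of a sequence of such steps.

**Lemma A.1.** Let $1\ge m_0\ge m_1\ge\dots\ge0$ satisfy $p_k:=m_{k-1}-m_k\ge c\,m_{k-1}^2$. Then $m_k\to0$ and $\sum_kp_k\log(1/p_k)\le Km_0\log(e/m_0)$, where $K$ depends only on $c$.

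**Proof of Lemma A.1.** We have $1/m_k\ge1/m_{k-1}+c$, so $m_k\le\min(m_0,1/(ck))$. Gibbs' inequality with the weights $1/(2k^2)$, followed by summation by parts, gives

$$\sum_kp_k\log\frac1{p_k}\le m_0\log\frac2{m_0}+2\sum_kp_k\log k\le m_0\log\frac2{m_0}+2\sum_{k\ge1}\frac{m_k}k.$$

Splitting the last sum at $k=1/m_0$ gives the claim. $\square$

**Proof of Proposition 3.1.** *Item 1.* Symmetry is clear. View a dissection as a random pair $(g,X)$ with $X\sim\mu$ and $g(X)\sim\nu$. Glue it to a second one $(h,Y)$ along $Y=g(X)$. Since $H(h\circ g)\le H(g)+H(h)$, the triangle inequality follows.

If $\mathrm{DE}(\mu,\nu)=0$, there are dissections whose largest weight tends to one. Their isometries $g_n$ satisfy $(g_n)_\#\mu\to\nu$ in total variation. By the Arzelà–Ascoli theorem, a subsequence converges to an isometry $g$ with $g_\#\mu=\nu$. The converse is immediate.

*Item 2.* Let $f,f'\le\Lambda$ have mass $m$ and be supported in the ball of radius $R$ around the origin. Then

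$$\int_{|\tau|\le2R}\int\min\big(f(x),f'(x+\tau)\big)\,dx\,d\tau\ge m^2/\Lambda.$$

So a greedy step with a suitable translation removes mass at least $cm^2$, and Lemma A.1 applies. If $f,f'$ are indicators multiplied by the same constant, they remain so at every step, and the pieces are disjoint.

*Item 3.* Every such partition is a dissection. Conversely, take a dissection with $H(p)<\infty$. We round it with the auction algorithm of Bertsekas [1988]. Let $T$ be large, $\eta=T^{-2}$ and $w_k=T+\log p_k$. Keep the finitely many indices with $w_k>0$, say $n$ of them. Such an index is *allowed* for $x\in A$ if $g_kx\in B$.

Start with the empty matching and the price $\varphi=0$ on $B$. At each stage put

$$\psi(x)=\max\Big(0,\ \max_{k\text{ allowed}}\big(w_k-\varphi(g_kx)\big)\Big),$$

and call $x$ *active* if it is unmatched and $\psi(x)>0$. While the active points have mass more than $\eta$, choose an index $k$ that attains the maximum on an active set of mass at least $\eta/n$. Match each $x$ in this set to $g_kx$, release the previous partner of $g_kx$, and raise $\varphi(g_kx)$ by $\eta$. There is no conflict, because $g_k$ is injective.

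Prices never exceed $T+\eta$, and each step increases $\int\varphi\,d\nu$ by at least $\eta^2/n$. So the procedure stops. At that point unmatched points of $B$ have price zero. Since $\psi$ only decreases, every $x$ matched through $k$ satisfies $w_k\ge\psi(x)+\varphi(g_kx)-\eta$. Let $r_k$ be the mass matched through $k$. The matching preserves volume and $\psi\le T$, so

$$\sum_kr_kw_k+(1+T)\eta\ \ge\int\psi\,d\mu+\int\varphi\,d\nu\ \ge\sum_kp_kw_k=T-H(p).$$

The second inequality integrates $\psi(x)+\varphi(g_kx)\ge w_k$ against the original dissection. This bound is trivial for the discarded indices.

With $m=1-\sum_kr_k$, we obtain

$$\sum_kr_k\log(1/p_k)+Tm\le H(p)+(1+T)\eta.$$

Hence $m=O(1/T)$. Since $r_k\log(p_k/r_k)\le p_k-r_k$, we also have $\sum_kr_k\log(1/r_k)\le H(p)+O(1/T)$. By the proof of item 2, the unmatched sets can be cut into disjoint congruent pieces at an additional entropy $O(m\log(e/m))$. Let $T\to\infty$. $\square$

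**Proof of Theorem 4.1, cases 1 and 2.** Case 1 is immediate. Conversely, if $D_\varepsilon=0$, then a minimizer is a product $\alpha\otimes\beta$, and $\Phi$ vanishes on its support. Given $(x,y)\in\operatorname{supp}\alpha$, choose $y'$ with $(x,y')\in\operatorname{supp}\beta$. Then $y=y'$. So $\Phi$ vanishes on $(\operatorname{supp}\alpha)^2$, and $\operatorname{supp}\alpha$ is the graph of an isometry. In case 2, the ratio $D_\varepsilon/\varepsilon$ is therefore positive. It is nonincreasing in $\varepsilon$, so it suffices to find a plan with zero cost and finite information.

Let $M$ be the common universal cover and $\mathcal G$ its isometry group. This group acts properly. It is unimodular, because it contains the two deck groups as discrete cocompact subgroups. For a bounded compactly supported function $f$ on $M$, put $\bar f(x)=\int_{\mathcal G}f(gx)\,dg$, using Haar measure. Then $\bar f$ is $\mathcal G$-invariant, and

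$$\overline{f\circ h}=\bar f\quad(h\in\mathcal G),\qquad\int f\,\overline{f'}=\int\bar f\,f'.\tag{6}$$

Let $f_0,f_0'$ be the uniform probability densities on bounded Borel fundamental domains $F,F'$ of the deck groups. For every $x$, the set $\{g:gx\in F\}$ is a fundamental domain for the first deck group acting on $\mathcal G$. So $\overline{f_0}$ is a positive constant, and likewise $\overline{f_0'}$. The constants agree by (6), and we normalize them to $1$.

Suppose that $0\le f\le f_0$ and $0\le f'\le f'_0$ have mass $m$ and that $\bar f=\overline{f'}$. By (6) and Jensen's inequality,

$$\int_{\mathcal G}\int f(x)f'(gx)\,dx\,dg=\int(f\bar f)\,\overline{f_0}=\int\bar f^{\,2}f_0\ge\Big(\int\bar ff_0\Big)^2=m^2.$$

Only $g$ in a fixed compact set contribute. Hence some greedy step removes mass at least $cm^2$, and by (6) it preserves $\bar f=\overline{f'}$. Lemma A.1 gives a dissection of $(f_0,f'_0)$ with finite entropy.

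Refine it by a finite partition of $F$ into sets of diameter smaller than the injectivity radii of $\mathcal X$ and $\mathcal Y$. The entropy stays finite, and the covering maps preserve distances on each piece and on its image. The plan $\sum_kp_k\,\alpha_k\otimes\alpha_k$ then projects to the required one. $\square$

**Proof of Theorem 4.1, case 3.** We extract a large product set from $\{|\Phi|\le\delta\}$, in the spirit of Alon et al. [2005] and Basu [2010], and then apply Theorem 3.2.

Embed the manifolds analytically in Euclidean spaces. Call a set *definable* if it is globally subanalytic. A *definable family* is the family of fibres of a definable set. Definability is preserved by Boolean operations and projections. We use three published facts.

* **(a)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded. A definable function of $\delta$ that tends to $0$ as $\delta\to0^+$ is $O(\delta^c)$ for some $c>0$ [van den Dries and Miller, 1996].
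* **(b)** A definable family has finite VC dimension [Laskowski, 1992]. Hence, for every probability measure and $\eta\in(0,1)$, some set of at most $K\eta^{-2}$ points meets every member of mass greater than $\eta$ [Haussler and Welzl, 1987]. Here $K$ depends only on the family.
* **(c)** Say that $S$ *crosses* $\Delta$ if $\Delta$ meets both $S$ and its complement. For every definable family $(S_b)$ in $Z$, there are a constant $K$ and a definable family of *cells* with the following property. For any $b_1,\dots,b_k$ with $k\ge1$, the space $Z$ is covered by at most $Kk^K$ cells, none of which is crossed by any $S_{b_i}$ [Basu, 2010; Chernikov et al., 2020].

The function $\Phi$ is definable. Indeed, the squared distance is analytic near the diagonal, and the distance is a minimum over chains with a fixed number of short steps. By symmetry, assume that $d:=\dim\mathcal X\ge\dim\mathcal Y$.

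*Step 1: a large product set.* Apply (c) to the family $S_{z',\delta}=\{z:|\Phi(z,z')|\le\delta\}$. For a cell $\Delta$, put $\Delta^\delta=\{z':\Delta\subset S_{z',\delta}\}$. Fix $\alpha,\beta,\delta$, and suppose that $p=(\alpha\otimes\beta)(|\Phi|\le\delta)$ is positive.

Apply (b), with the measure $\beta$ and $\eta=p/2$, to the definable family of sets $\{z':S_{z',\delta}\text{ crosses }\Delta\}$. For the resulting points, (c) gives a cover by at most $Kp^{-K}$ cells $\Delta_i$. Each is crossed only for a set of $z'$ of $\beta$-mass at most $p/2$. So for $z\in\Delta_i$,

$$\beta\{z':|\Phi(z,z')|\le\delta\}\le\beta(\Delta_i^\delta)+p/2.$$

Assign each $z$ to one cell containing it and integrate. This gives $\sum_i\alpha(\Delta_i)\beta(\Delta_i^\delta)\ge p/2$. Thus, for some cell $\Delta$, the projections of $\Delta$ and $\Delta^\delta$ to $\mathcal X$ both have volume at least $p^K/K$.

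*Step 2: from volume to balls.* Let $A\subset[0,1]^d$ belong to a fixed definable family. By (a) and Fubini's theorem, replacing $A$ by $\{x:x+[0,r]e_1\subset A\}$ removes volume at most $Kr$. The new sets again form a definable family. Repeating this in each coordinate shows that $A$ contains a cube of side $c\operatorname{vol}(A)$. Using finitely many charts, both projections in Step 1 contain balls of radius $p^K/K$.

Let $v(\delta)$ be the supremum of the $r\in[0,1]$ such that, for some cell $\Delta$, the projections of $\Delta$ and $\Delta^\delta$ to $\mathcal X$ both contain an open ball of radius $r$. This function is definable, and we have shown that $p^K\le Kv(\delta)$. By (a), the bound (4) follows once $v(\delta)\to0$.

*Step 3: $v(\delta)\to0$.* Otherwise, Hausdorff limits of the closures of such sets give compact sets $A,A'\subset Z$ with $\Phi=0$ on $A\times A'$, whose projections to $\mathcal X$ contain balls.

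Take $x_0$ in the first ball. The directions from $x_0$ to the points of the second ball outside $\{x_0\}\cup\mathrm{Cut}(x_0)$ form a nonempty open set. So we can choose $(x'_i,y'_i)\in A'$, for $i\le d$, such that $\kappa(x)=(d_{\mathcal X}(x,x'_i))_i$ is a diffeomorphism on a small ball around $x_0$. Lift the normalized volume of this ball to a measure $\alpha_0$ on $A$ by a Borel selection.

On $A$ we have $\kappa(x)=\kappa'(y)$, where $\kappa'(y)=(d_{\mathcal Y}(y,y'_i))_i$. The map $\kappa'$ is Lipschitz and $\dim\mathcal Y\le d$, so it sends null sets to null sets. Hence both marginals of $\alpha_0$ are absolutely continuous. Construct $\beta_0$ on $A'$ in the same way. By Theorem 3.2, the universal covers are isometric, a contradiction. This proves (4).

*Step 4: the value.* Let $P$ be a minimizer and $\delta=\sqrt\varepsilon\log(1/\varepsilon)$. By (3) and Markov's inequality,

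$$P(|\Phi|>\delta)\le K/\log(1/\varepsilon).\tag{7}$$

Then (2) and (4) give $I(P)\ge(c/2-o(1))\log(1/\varepsilon)$. The upper bound is (3). $\square$

For the last theorem, we need stability under small changes in total variation.

**Lemma A.2.** Suppose that $\mu\wedge\tilde\mu$ and $\nu\wedge\tilde\nu$ have mass at least $1-\eta$, with $\eta<1/4$, and that all supports lie in fixed compact sets. For $\varepsilon\le1/2$,

$$D_\varepsilon(\mu,\nu)\le D_\varepsilon(\tilde\mu,\tilde\nu)+K\eta\,\varepsilon\log(1/\varepsilon)+3\varepsilon.$$

**Proof of Lemma A.2.** Average a minimizer for $(\tilde\mu,\tilde\nu)$ with its image under $z\leftrightarrow z'$. Multiply the result by $w(z)w(z')$, where

$$w(x,y)=\frac{d(\mu\wedge\tilde\mu)}{d\tilde\mu}(x)\,\frac{d(\nu\wedge\tilde\nu)}{d\tilde\nu}(y).$$

We get a symmetric measure of mass at least $1-4\eta$, whose marginals are dominated by $\mu$ and $\nu$. By symmetry, the missing marginals are the same for $z$ and $z'$. Complete them with a plan that satisfies (3). By (1), each of the three operations adds at most $\log2$ to the information, apart from the contribution of the completing plan. $\square$

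**Proof of Theorem 4.2.** Put $s=\min(d-d',2)/2$.

*Lower bound.* We use an $L^2$ Fourier argument of the kind introduced for distance sets by Falconer [1985]. Fix $\eta>0$. Choose $\Lambda$ such that the set $R$ where the density of $\mu$ is at most $\Lambda$ has mass at least $1-\eta$. Let $P$ be a minimizer, and let $\alpha,\beta$ be the restrictions of $P_1,P_2$ to $R\times\mathbb R^{d'}$. Put

$$B=|x-x'|^2-|y-y'|^2,\qquad F(t)=\iint e^{itB}\,e^{-|y-y'|^2}\,d\alpha\,d\beta.$$

The Fourier transform of a Gaussian gives $e^{-(1+it)|w|^2}=\int\rho_t(\xi)e^{i\xi\cdot w}\,d\xi$ on $\mathbb R^{d'}$, with $\|\rho_t\|_1=(1+t^2)^{d'/4}$. Therefore

$$F(t)=\int\rho_t(\xi)\iint e^{it|x-x'|^2}a_\xi(x)\,b_\xi(x')\,dx\,dx'\,d\xi,$$

where $a_\xi$ and $b_\xi$ are the densities of the first marginals of $e^{i\xi\cdot y}\alpha$ and $e^{-i\xi\cdot y'}\beta$. Both have $L^2$ norm at most $\sqrt\Lambda$. By Plancherel's theorem, the inner integral has modulus at most $\Lambda(\pi/|t|)^{d/2}$. Since also $|F|\le1$, we get $|F(t)|\le K(1+|t|)^{-(d-d')/2}$.

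Let $\delta=\sqrt\varepsilon\log(1/\varepsilon)$ and $S=\{|\Phi|\le\delta,\ x\in R,\ x'\in R\}$. On $S$, within the supports, we have $|B|\le K\delta$ and $|y-y'|\le K$. Hence, for small $\varepsilon$,

$$(P_1\otimes P_2)(S)\le K\iint e^{-B^2/\delta^2-|y-y'|^2}d\alpha\,d\beta\le K\delta\int e^{-\delta^2t^2/4}|F(t)|\,dt\le K\delta^s\log\frac1\delta.$$

The bound (7) uses only (3), so $P(S)\ge1-2\eta-o(1)$. By (2), $I(P)\ge(1-2\eta-o(1))\frac s2\log(1/\varepsilon)$. Let $\varepsilon\to0$ and then $\eta\to0$.

*Upper bound.* Approximate $\mu$ and $\nu$ in total variation by finite mixtures of uniform measures on cubes of a common side. By Lemma A.2 and (1), it suffices to treat one pair of cubes. Rescaling changes $\varepsilon$ and the value by the same constant factor, so we take unit cubes.

Suppose that $d-d'=1$. Cut $[0,1]^{d'}$ into four equal slabs along the first coordinate. Draw $i$ uniformly modulo $4$, and draw $y,y'$ independently and uniformly in the slabs $i$ and $i+2$. Then $|y-y'|\ge1/4$. Independently, pick one of $N$ equal subintervals of $[0,1]$ at random, and draw $w,w'$ independently and uniformly in it. Put $x=(y,w)$ and $x'=(y',w')$. Then

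$$0\le|x-x'|-|y-y'|\le2/N^2.$$

This plan is a mixture of $4N$ products, so $I\le\log(4N)$. Taking $N=\lceil\varepsilon^{-1/4}\rceil$ gives $D_\varepsilon\le\frac14\varepsilon\log(1/\varepsilon)+O(\varepsilon)$.

Suppose that $d-d'\ge2$. Fix a small $a>0$, and pick one of $N$ equal subintervals of $[a,2a]$ at random. Draw, independently and uniformly, radii $r,r'$ in this interval, unit vectors $u,v$, and points $x,y$ in the cubes. Put $x'=x+ru$ and $y'=y+r'v$, and condition on both points lying in the cubes. This event has probability $1-O(a)$.

The resulting law is symmetric under $z\leftrightarrow z'$, and its four marginals are within $O(a)$ of uniform in total variation. It satisfies $|\Phi|\le K/N$. Each interval has probability $1/N$ and contributes a conditional density $O_a(N^2)$, and these contributions have essentially disjoint supports. So the density with respect to Lebesgue measure is $O_a(N)$. Mutual information is at most the divergence from any product measure, hence $I\le\log N+O_a(1)$. Taking $N=\lceil\varepsilon^{-1/2}\rceil$ and applying Lemma A.2 gives

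$$D_\varepsilon\le\big(\tfrac12+O(a)\big)\,\varepsilon\log(1/\varepsilon)+O_a(\varepsilon).$$

Let $\varepsilon\to0$ and then $a\to0$. $\square$
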